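\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bV}{\mathbf V}
\newcommand{\ee}{\mathsf e}
\newcommand{\srf}{\mathrm{SRF}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Exact Cluster Separation for the Spectrum\\ of Multivariate Vandermonde Matrices}
\author{Claude}
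\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Vandermonde matrix $U_N$ with frequencies in $\{-N,\dots,N\}^d$ and nodes that form clusters of extent $h\ll 1/N$ on the torus, with centers at least $\eta$ apart. Diab and Batenkov showed that, for $\eta$ bounded below by a constant, its singular values come in groups of order $N^{d/2}(Nh)^j$, whose sizes can be computed one cluster at a time. We determine how small $\eta$ may be. The groups $j=0,\dots,k$ have the predicted order and size as soon as
\[
 (N+1)\eta>\pi\max\{k+1,L_d\},\qquad L_d=O(\log d),
\]
however many clusters there are and however many nodes they contain. Group $k$ can fail when $(N+1)\eta=\pi(k+1)$. Hence, for clusters of discrete moment order $m\ge L_d-1$, the threshold for the entire spectrum is exactly $\eta=\pi(m+1)/(N+1)$, as in one dimension.

The proof rests on a sharp multivariate Ingham inequality for exponentials with polynomial coefficients. As an application, we find the exact separation under which on-grid super-resolution of clusters with $\ell\ge L_d/2$ nodes has min-max error of order $\srf^{2\ell-1}$ times the noise level.
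\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $d\ge2$ and write $\TT^d=(\RR/2\pi\ZZ)^d$. To a set $\cX\subset\TT^d$ of $n$ nodes and an integer bandwidth $N\ge1$ we associate the matrix
\[
 U_N=U_N(\cX):=\big[e^{\imath\langle\omega,x\rangle}\big]_{\omega\in\cG_N}^{x\in\cX},
 \qquad \cG_N:=\{-N,\dots,N\}^d .
\]
Suppose that $\cX$ consists of $M$ clusters, each with at most $\ell$ nodes and of extent $h\ll1/N$, and that their centers are at least $\eta$ apart in the maximum norm. We ask how large the \emph{normalized separation}
\[
 s:=(N+1)\eta/\pi
\]
must be for the clusters, taken one at a time, to determine the orders of the singular values of $U_N$. The number $s$ is essentially $\eta$ measured in Rayleigh lengths. The question matters for super-resolution, where these singular values control the amplification of noise \cite{Moi,LL}.

For $d=1$, Batenkov, Diederichs, Goldman and Yomdin \cite{BDGY} found the orders of all the singular values by showing that different clusters span nearly orthogonal subspaces; see also \cite{BG}. That argument needs $s$ to grow with the total number of nodes. For the smallest singular value, Chen, Lin and Zhang \cite{CLZ} recently showed that gaps of $2\ell+2$ Rayleigh lengths suffice, and that each gap can be adapted to its two neighboring clusters. In the theory of univariate nonharmonic Fourier series, the critical spacing for groups of $k+1$ exponentials is classical \cite{Ing,Ull,BKL}. It corresponds to $s=k+1$.

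For $d\ge2$ the shape of a cluster matters. A single cluster has singular values of orders $N^{d/2}(Nh)^j$, $j=0,\dots,m$, where the \emph{discrete moment order} $m$ is the least degree in which polynomials interpolate arbitrary data on it \cite{BU,DB24}. The main theorem of Diab and Batenkov \cite[Theorem~2]{DB26} states that for several clusters the multiplicities of these orders add up. It assumes that $\eta$ exceeds a positive constant depending on $d$, that $N$ is large, and that $Nh$ stays in a window bounded away from zero. Thus $s$ is of order $N$, and $M$ is bounded in terms of $d$.

The multivariate results we know of that allow $\eta$ of order $1/N$ concern the extreme singular values. Kunis and Nagel \cite{KN} bound $\sigma_{\min}(U_N)$ from below under a condition on $s$ that is superlinear in $\ell$ and deteriorates as the nodes collide. Li \cite{Li} does so for $s\ge C(d)\ell$. For isolated nodes, Kunis, M\"oller, Peter and von der Ohe \cite{KMPO} proved that $s$ of order $\log d$ gives full rank. For weighted matrices with isolated nodes, see \cite{GFL}.

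We show that the required separation is governed by the exponent $j$, and not by the number of nodes. By Theorem~\ref{thm:main}, the groups $j=0,\dots,k$ are as predicted in \cite{DB26} whenever
\[
 s>\max\{k+1,L_d\},\qquad L_d:=\lceil C_0\log(2d)\rceil,
\]
where $C_0$ is an absolute constant. The bounds are uniform in $N$ and $M$, hold for all small $Nh$, and display the dependence on the shapes. By Theorem~\ref{thm:sharp}, the conclusion fails at $s=k+1$, both for generic and for collinear clusters. The threshold is therefore exact once $k+1\ge L_d$. For smaller $k$ we obtain only bounds on it, and for $k=0$ it is strictly larger than $k+1$ (Section~\ref{sec:open}).

A generic cluster of $\ell$ nodes has $m\le(d!\,\ell)^{1/d}$. So $s$ of order $\ell^{1/d}$ suffices for the entire spectrum, where the earlier conditions are at least linear in $\ell$ even for $\sigma_{\min}$. For instance, put generic clusters of $\binom{m+d}{d}$ nodes on a cubic grid with $\lfloor(2N+2)/(m+2)\rfloor$ points per side. The theorem applies for large $m$, and the ratio of columns to rows tends to $1/d!$ as $N\to\infty$ and then $m\to\infty$.

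We do not use near-orthogonality. We start from Ingham's method of band-limited weights \cite{Ing}. In several variables this method calls for a weight that is nonpositive outside a cube, and the known constructions lose in the separation \cite{KMPO,CEGK}. We give up the sign condition and use the tensor power of the critical univariate weight. This weight can be positive outside the cube, but only where at least two coordinates leave their range. The main step is to show that this region carries little mass.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the main result and outlines its proof. Sections~\ref{sec:weight}--\ref{sec:confluent} prove the Ingham inequality, and Section~\ref{sec:spec} supplies the passage to the spectrum. Section~\ref{sec:minmax} treats min-max error bounds.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\be_1,\dots,\be_d$ for the coordinate vectors, and $\mathbf 1=(1,\dots,1)$. The distance on the torus is $\|x\|_{\TT^d}:=\min_{\bn\in\ZZ^d}\|x-2\pi\bn\|_\infty$.

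\begin{definition}\label{def:config}
Let $h>0$ and $0<\eta\le2\pi$. An \emph{$(h,\ell,\eta)$-configuration} is a disjoint union $\cX=\bigsqcup_{i=1}^M(\bc_i+h\cY_i)\subset\TT^d$, where the \emph{shapes} $\cY_i\subset[-1,1]^d$ have at most $\ell$ points and the \emph{centers} satisfy $\|\bc_i-\bc_{i'}\|_{\TT^d}\ge\eta$ for $i\ne i'$.
\end{definition}

The clustered configurations of \cite{DB26} are of this form, with any node of a cluster as its center.

For a shape $\cY$, let $V_j(\cY)$ and $V_{\le j}(\cY)$ be the matrices $[y^\alpha]$ with rows $y\in\cY$ and columns $\alpha\in\ZZ_+^d$, where $|\alpha|=j$ and $|\alpha|\le j$ respectively. The discrete moment order $\mu(\cY)$ is the least $j$ with $\rank V_{\le j}(\cY)=|\cY|$. We put $m:=\max_i\mu(\cY_i)$.

\begin{definition}\label{def:mult}
The moments of $\ba=(a_{i,y})\in\CC^n$ are $\mathsf m_{i,\alpha}:=\sum_{y\in\cY_i}a_{i,y}y^\alpha$. Let $\bV_j\ba$ and $\bV_{\le j}\ba$ be the vectors of moments with $|\alpha|=j$ and $|\alpha|\le j$. With $K_{-1}:=\CC^n$ and $r_{-1}:=0$, put
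\[
 K_j:=\ker\bV_{\le j},\qquad r_j:=\rank\bV_{\le j}=\sum_i\rank V_{\le j}(\cY_i),\qquad \ell_j:=r_j-r_{j-1}.
\]
Let $\kappa_{j,1}\ge\dots\ge\kappa_{j,\ell_j}$ be the nonzero singular values of $\bV_j$ restricted to $K_{j-1}$. Let $\gamma_k$ be the minimum of $1$ and all nonzero singular values of the matrices $V_{\le j}(\cY_i)$ with $j\le k$, $i\le M$.
\end{definition}

The $\ell_j$ are the multiplicities of \cite[Theorem~2]{DB26}, and $r_m=n$. The maps $\bV_j$ are block diagonal, so the $\kappa_{j,q}$ are computed shape by shape. Since $\|\bV_j\ba\|=\|\bV_{\le j}\ba\|$ on $K_{j-1}$, we have
\begin{equation}\label{eq:kappa}
 \gamma_k\le\kappa_{j,q}\le\|\bV_j\|\le\Big(\ell\tbinom{j+d-1}{d-1}\Big)^{1/2}\qquad(j\le k).
\end{equation}

\begin{definition}\label{def:JA}
The \emph{confluent matrix} of the centers and the \emph{graded moment matrix} of the shapes are
\[
 J_k:=N^{-d/2}\Big[\frac{(\imath\omega/N)^\alpha}{\alpha!}\,e^{\imath\langle\omega,\bc_i\rangle}\Big]_{\omega\in\cG_N}^{i\le M,\ |\alpha|\le k},
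 \qquad
 A_k\ba:=\big((Nh)^{|\alpha|}\,\mathsf m_{i,\alpha}\big)_{i\le M,\ |\alpha|\le k}.
\]
\end{definition}

\section{Main result and proof outline}\label{sec:main}

Taylor expansion gives $N^{-d/2}U_N\approx J_kA_k$, and the spectrum of $A_k$ is elementary. The difficulty is to bound $J_k$ from below. After rescaling, this means recovering the polynomials in $f(t)=\sum_zP_z(t)e^{2\pi\imath\langle t,z\rangle}$ from samples of $f$ in a cube of side $s$. Here the points $z$ are $1$-separated and $\deg P_z\le k$. The steps are as follows.

\begin{enumerate}
\item We take a product weight $W$, adapted to the critical cube $(0,k+1)^d$, whose quadratic form is diagonal in $z$ and nonnegative. The form controls all coefficients of $P_z$ except those of the pure powers $t_1^k,\dots,t_d^k$ (Section~\ref{sec:weight}).
\item The part of $f$ attached to $t_\nu^k$ has almost no $|W|$-mass where a coordinate other than $t_\nu$ leaves $(0,k+1)$. To see this, we cut the centers into slabs and compare the slabs two at a time (Section~\ref{sec:slice}).
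\item It follows that the critical cube carries at least a quarter of the $|W|$-mass of $f$. A small translation then recovers the missing coefficients (Section~\ref{sec:confluent}).
\item We estimate the Taylor remainder and the singular values of $A_k$ (Section~\ref{sec:spec}).
\end{enumerate}

\begin{theorem}[Entire spectrum at the exact separation]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds with $L_d=\lceil C_0\log(2d)\rceil$. Let $k\ge0$ and $0<\delta\le1$, and let $\cX$ be an $(h,\ell,\eta)$-configuration with
\begin{equation}\label{eq:sep}
 s=\frac{(N+1)\eta}{\pi}\ \ge\ \max\{k+1,L_d\}+\delta .
\end{equation}
There are $C_1,C_2,C_3>0$, depending only on $d$ and $k$, such that if $Nh\le C_1\gamma_k\sqrt{\delta/\ell}$, then
\begin{equation}\label{eq:main}
 C_2\sqrt\delta\,\kappa_{j,q}\ \le\ \frac{\sigma_{r_{j-1}+q}(U_N)}{N^{d/2}(Nh)^j}\ \le\ C_3\,\kappa_{j,q},
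 \qquad 0\le j\le k,\quad 1\le q\le\ell_j,
\end{equation}
and the other $n-r_k$ singular values are at most $C_3\sqrt\ell\,N^{d/2}(Nh)^{k+1}$. For $k=m$, the bounds \eqref{eq:main} cover all $n$ singular values.
\end{theorem}

\begin{proof}
All constants here depend only on $d$ and $k$. Let $j\le k$ and $r=r_{j-1}+q$. The matrix $J_j$ consists of columns of $J_k$, so by Theorem~\ref{thm:confluent} it is injective with singular values in $[c\sqrt\delta,C]$. For small $C_1$, Lemma~\ref{lem:graded} applies because of \eqref{eq:kappa}. Together with Lemma~\ref{lem:taylor} and Weyl's inequality, it gives
\[
 \tfrac12c\sqrt\delta\,\kappa_{j,q}-C'\sqrt\ell\,Nh\ \le\ \frac{\sigma_r(U_N)}{N^{d/2}(Nh)^j}\ \le\ C\kappa_{j,q}+C'\sqrt\ell\,Nh .
\]
By \eqref{eq:kappa}, $\sqrt\ell\,Nh\le C_1\sqrt\delta\,\kappa_{j,q}$, so \eqref{eq:main} follows when $C_1$ is small. The bound on the other singular values follows from Lemma~\ref{lem:taylor} and $\rank A_k=r_k$.
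\end{proof}

The term $k+1$ in \eqref{eq:sep} cannot be lowered, and $\delta=0$ is not allowed.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $M\ge2$, $M(k+1)=2N+2$, and $\bc_i=(2\pi i/M)\be_1$, so that $s=k+1$. Suppose that each shape either satisfies $\rank V_{\le k}(\cY_i)=\binom{k+d}{d}$ or contains $k+1$ points of the first coordinate axis. Then $\ell_k\ge1$, but $\sigma_{r_k}(U_N)=O(h^{k+1})$ as $h\to0$.
\end{theorem}

Both kinds of shapes occur with moment order exactly $k$: take $\binom{k+d}{d}$ generic points, or $k+1$ points of the axis. The proof is in Section~\ref{sec:sharp}.

\section{Band-limited weights}\label{sec:weight}

Put $\ee(x):=e^{2\pi\imath x}$ and $\sinc t:=\sin(\pi t)/(\pi t)$, and fix a real number $T\ge1$. The following notions will also be used in dimension $d-1$.

\begin{definition}
A \emph{sampling lattice} is a set $\Gamma=\theta+T^{-1}\ZZ^d$ with $\theta\in\RR^d$. We write $\int_\Gamma F:=T^{-d}\sum_{t\in\Gamma}F(t)$. A finite set $Z\subset\RR^d$ is \emph{separated} if $\|z-\tilde z-T\bn\|_\infty\ge1$ for all $z,\tilde z\in Z$ and $\bn\in\ZZ^d$, except when $z=\tilde z$ and $\bn=0$.
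\end{definition}

\begin{definition}
The class $\cB_a$ consists of the continuous functions $F$ on $\RR$ such that $F(t)=O(t^{-2})$ at infinity and $\int F(t)\ee(xt)\,dt=0$ for $|x|\ge a$. In several variables, $\cB_a$ denotes the finite sums of tensor products of such functions.
\end{definition}

For $F\in\cB_a$, Poisson summation reads
\begin{equation}\label{eq:poisson}
 \int_\Gamma F(t)\,\ee(\langle t,x\rangle)=\sum_{\bn:\ \|x-T\bn\|_\infty<a}\ee(T\langle\theta,\bn\rangle)\int_{\RR^d}F(t)\,\ee(\langle t,x-T\bn\rangle)\,dt .
\end{equation}
We apply it to functions
\begin{equation}\label{eq:f}
 f(t)=\sum_{z\in Z}P_z(t)\,\ee(\langle t,z\rangle),\qquad Z\text{ separated},\quad \deg P_z\le k,
\end{equation}
where $\deg$ is the total degree.

\begin{lemma}\label{lem:decouple}
If $FP_z\overline{P_{\tilde z}}\in\cB_1$ for all $z,\tilde z\in Z$, then
$\int_\Gamma F|f|^2=\sum_{z\in Z}\sum_{j\in\ZZ^d}F(j)|P_z(j)|^2$.
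\end{lemma}

\begin{proof}
Expand $|f|^2$. By \eqref{eq:poisson}, the terms with $z\ne\tilde z$ vanish and the others equal $\int_{\RR^d}F|P_z|^2$. Now use \eqref{eq:poisson} again with $T=1$ and $\theta=x=0$.
\end{proof}

In Sections~\ref{sec:weight}--\ref{sec:confluent}, except in Theorem~\ref{thm:confluent} and Remark~\ref{rem:sqrt}, we assume that
\[
 L:=k+1\ge L_d,
\]
and $c,C$ denote positive absolute constants whose values may change. We take $C_0$ large. Then $L$ is large, and any factor $(dL)^C$ in front of $e^{-cL}$ can be absorbed by decreasing $c$. This is done only finitely many times.

Consider the binomial coefficient as a function of a real variable:
\begin{equation}\label{eq:B}
 B(t):=\binom Lt=\frac{L!\,\sin\pi t}{\pi\,t(1-t)\cdots(L-t)}
 =\int_{-1/2}^{1/2}(2\cos\pi x)^L\,\ee\big((\tfrac L2-t)x\big)\,dx .
\end{equation}
Both of the last two expressions equal $\sum_{j=0}^L\binom Lj\sinc(t-j)$. The function $B$ vanishes at the integers outside $[0,L]$. It is $O(|t|^{-L-1})$ and has spectrum in $[-\frac12,\frac12]$. Hence
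\begin{equation}\label{eq:class}
 pB^2\in\cB_1\quad\text{for every polynomial $p$ of degree at most $2L$.}
\end{equation}
Define
\[
 u(t):=\beta\,t(L-t)B(t)^2,\qquad \beta^{-1}:=L^2\tbinom{2L-2}{L},\qquad W(t):=\prod_{\nu=1}^du(t_\nu).
\]
The function $t(L-t)B^2$ is the higher-order form of Ingham's weight, which is the case $L=1$. Vandermonde's convolution gives $\sum_{j\in\ZZ}u(j)=1$. The function $u$ is positive on $I:=(0,L)$ and nonpositive elsewhere, and it vanishes on $\ZZ\setminus I$. We put $u_-:=\max\{-u,0\}$.

Partition $\RR^d$ into the cube $\Omega_0:=I^d$, the sets $\Omega_\nu$ ($1\le\nu\le d$) on which $t_\nu$ is the only coordinate outside $I$, and the remainder $\Omega_\infty$. Then $W>0$ on $\Omega_0$ and $W\le0$ on $\Omega_1,\dots,\Omega_d$. Let $O_\nu:=\RR^d\setminus(\Omega_0\cup\Omega_\nu)$ be the set where some coordinate other than $t_\nu$ lies outside $I$. We use the seminorms
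\[
 \|F\|_S^2:=\int_\Gamma 1_S\,|W|\,|F|^2,\qquad \|F\|_*:=\|F\|_{\RR^d},
\]
which are finite on the functions \eqref{eq:f}.

Let $p_0,\dots,p_{k-1}$ be the orthonormal polynomials for the weights $u(1),\dots,u(k)$ at the points $1,\dots,k$. Put $p_k(t):=\prod_{j=1}^k(j-t)$, which vanishes at all these points. The products $p_\alpha(t):=\prod_\nu p_{\alpha_\nu}(t_\nu)$, $|\alpha|\le k$, form a basis of the polynomials of degree at most $k$. Write $P_z=\sum_\alpha a_{z,\alpha}p_\alpha$ and decompose
\[
 f=g+\sum_{\nu=1}^df_\nu,\qquad f_\nu(t):=p_k(t_\nu)\,G_\nu(t),\qquad G_\nu(t):=\sum_{z}a_{z,k\be_\nu}\,\ee(\langle t,z\rangle).
\]
The factor $p_k$ occurs in $p_\alpha$ only when $\alpha=k\be_\nu$ for some $\nu$. So Lemma~\ref{lem:decouple} and \eqref{eq:class} give
\begin{equation}\label{eq:Q}
 \int_\Gamma W|f|^2=Q:=\sum_z\ \sum_{\alpha\notin\{k\be_1,\dots,k\be_d\}}|a_{z,\alpha}|^2,
 \qquad\qquad \int_\Gamma W|f_\nu|^2=0 .
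\end{equation}

The next lemma uses that a multi-index with $|\alpha|\le k$ has at most one entry larger than $k/2$.

\begin{lemma}\label{lem:regular}
We have $\|g\|_*\le CdL\sqrt Q$ and $\|g\|_{\Omega_\infty}\le e^{-cL}\sqrt Q$.
\end{lemma}

\begin{proof}
Let $p$ be a univariate polynomial of degree at most $k-1=L-2$. The $L$-th difference of $tp(t)$ vanishes, that is, $\sum_{j=0}^L(-1)^jB(j)\,j\,p(j)=0$. Therefore $|p(L)|^2\le L\sum_{j=1}^{k}B(j)^2|p(j)|^2$, and by symmetry the same bound holds for $|p(0)|^2$. Since $j(L-j)\ge L-1$ for $1\le j\le k$, we get
\begin{equation}\label{eq:ends}
 \sum_{j\in\ZZ}\beta B(j)^2|p(j)|^2\le\frac{2L+1}{L-1}\sum_{j\in\ZZ}u(j)|p(j)|^2\le3\sum_{j\in\ZZ}u(j)|p(j)|^2 .
\end{equation}
Let $q$ be the polynomial of Lemma~\ref{lem:poly}, so that $q\le\varepsilon:=e^{-cL}$ on $\{0,\dots,L\}$. Put
\[
 u^\sharp:=\tfrac12\big(t^2+(L-t)^2\big)\beta B^2,\qquad v:=q\beta B^2 .
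\]
On $\RR$ we have $|u|\le u^\sharp$, $u_-\le v$ and $|u|\le u+2v$. By \eqref{eq:ends},
\begin{equation}\label{eq:onevar}
 \sum_ju^\sharp(j)|p(j)|^2\le2L^2\sum_ju(j)|p(j)|^2,\qquad
 \sum_jv(j)|p(j)|^2\le3\varepsilon\sum_ju(j)|p(j)|^2 .
\end{equation}

Write $g=\sum_\nu g_\nu$, where $g_\nu$ collects the indices $\alpha$ whose first largest entry is $\alpha_\nu$. The polynomial coefficients of $g_1$ have degree at most $k-1$ in $t_1$ and at most $k/2$ in each other variable. Pointwise,
\[
 |W|\le u^\sharp(t_1)\prod_{\nu\ge2}(u+2v)(t_\nu),\qquad
 1_{O_1}|W|\le u^\sharp(t_1)\sum_{\nu\ge2}v(t_\nu)\prod_{\nu'\ne1,\nu}(u+2v)(t_{\nu'}).
\]
Because $\deg q\le L$, \eqref{eq:class} lets us apply Lemma~\ref{lem:decouple} to $g_1$ with either right-hand side as the weight. In the resulting sums over $\ZZ^d$ all the factors are nonnegative, so \eqref{eq:onevar} can be used in one variable after another. This gives
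\[
 \|g_1\|_*^2\le2L^2(1+6\varepsilon)^d\,Q,\qquad \|g_1\|_{O_1}^2\le6dL^2\varepsilon\,(1+6\varepsilon)^d\,Q .
\]
The same bounds hold for every $g_\nu$, with $O_\nu$ in place of $O_1$. To finish, note that $(1+6\varepsilon)^d\le2$ and $\Omega_\infty\subset O_\nu$, and sum over $\nu$.
\end{proof}

\section{Slicing the centers}\label{sec:slice}

The form \eqref{eq:Q} vanishes on $f_\nu$, so it cannot control the mass of $f_\nu$ on $O_\nu$. We compare this mass directly with $\|f_\nu\|_*$. Write $t=(t_1,t')$ with $t'=(t_2,\dots,t_d)$, and put
\[
 W'(t'):=\prod_{\nu\ge2}u(t_\nu),\qquad O':=\RR^{d-1}\setminus I^{d-1}.
\]
We begin with sums whose frequencies may collide, but only in pairs.

\begin{lemma}\label{lem:two}
Let $\Gamma'\subset\RR^{d-1}$ be a sampling lattice and let $Z_1,Z_2\subset\RR^{d-1}$ be separated. If $H$ is a linear combination of the functions $\ee(\langle t',z\rangle)$, $z\in Z_1\cup Z_2$, then
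\[
 \int_{\Gamma'}1_{O'}|W'||H|^2\le e^{-cL}\int_{\Gamma'}|W'||H|^2 .
\]
\end{lemma}

\begin{proof}
Take $\varphi,w\in\cB_{1/2}$ and $\varepsilon$ from Lemma~\ref{lem:approx}. Put
\[
 F_0(t'):=\prod_{\nu\ge2}w(t_\nu),\qquad F_1(t'):=\sum_{\nu\ge2}\varphi(t_\nu)\prod_{\nu'\ne1,\nu}w(t_{\nu'}).
\]
That lemma gives $1_{O'}|W'|\le\varepsilon F_1$ and, by telescoping the product, $|W'|\ge F_0-4\varepsilon F_1$. Since $\varepsilon\le e^{-cL}$, it suffices to prove that
\begin{equation}\label{eq:F1F0}
 \int_{\Gamma'}F_1|H|^2\le Cd\sqrt L\int_{\Gamma'}F_0|H|^2 .
\end{equation}

Pair $z\in Z_1$ with $\tilde z\in Z_2$ if $\|z-\tilde z-T\bn\|_\infty<\frac12$ for some $\bn$. By separation, each point has at most one partner and $\bn$ is unique. The function $\ee(\langle t',T\bn\rangle)$ is constant on $\Gamma'$, so we may replace $\tilde z$ by $\tilde z+T\bn$ and adjust its coefficient. On $\Gamma'$ we now have $H=\sum_iH_i$, where each $H_i$ corresponds to one pair or one unpaired point. As $F_0,F_1\in\cB_{1/2}$, formula \eqref{eq:poisson} gives
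\[
 \int_{\Gamma'}F|H|^2=\sum_i\int_{\RR^{d-1}}F|H_i|^2\,dt'\qquad(F=F_0,F_1).
\]

Fix all the variables but one, and write that one as $L/2+x$. Then $|H_i|=|\psi(x)|$ with
\[
 \psi(x)=b_0+b_1\int_0^x\ee(\xi y)\,dy
\]
for some $b_0,b_1\in\CC$ and $|\xi|\le\frac12$. The two functions combined here are linearly independent on $[-1,1]$ for every such $\xi$, including $\xi=0$, and they depend continuously on $\xi$. By compactness, $|b_0|^2+|b_1|^2\le C\int_{-1}^1|\psi|^2$. Also $|\psi(x)|\le|b_0|+|b_1||x|$. The bounds on $\varphi$ and $w$ in Lemma~\ref{lem:approx} now give
\[
 \int_\RR\varphi(\tfrac L2+x)|\psi(x)|^2dx\le C\int_{-1}^1|\psi(x)|^2dx\le C\sqrt L\int_\RR w(\tfrac L2+x)|\psi(x)|^2dx .
\]
Integrating in the other variables against $w$, and summing over $\nu$ and $i$, proves \eqref{eq:F1F0}.
\end{proof}

\begin{proposition}\label{prop:slice}
For $1\le\nu\le d$ we have $\|f_\nu\|_{O_\nu}\le e^{-cL}\|f_\nu\|_*$.
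\end{proposition}

\begin{proof}
Take $\nu=1$, and write $\Gamma=\Gamma_1\times\Gamma'$, $z=(z_1,z')$ and $a_z:=a_{z,k\be_1}$. By \eqref{eq:B},
\begin{equation}\label{eq:rho}
 |u(t_1)|\,p_k(t_1)^2=\frac{\beta\,L!^2}{\pi^2}\,\rho(t_1),\qquad \rho(t_1):=\frac{\sin^2\pi t_1}{|t_1|\,|L-t_1|},
\end{equation}
with $\rho(0)=\rho(L)=0$. So we must prove the inequality
\begin{equation}\label{eq:goal}
 \int_\Gamma\varrho(t_1)\,1_{O'}(t')\,|W'(t')|\,|G_1|^2\le e^{-cL}\int_\Gamma\varrho(t_1)\,|W'(t')|\,|G_1|^2
\end{equation}
for $\varrho=\rho$.

We first reduce to simpler weights. Put $\rho_0(\xi):=(1-e^{-|\xi|/L})\sinc^2\xi$. Up to absolute constants, $\rho_0(\xi)$ is comparable to $\sin^2(\pi\xi)/(|\xi|(L+|\xi|))$. If $t_1\le L/2$, then $|t_1|\le|L-t_1|\le L+|t_1|\le3|L-t_1|$. From this and the symmetry $t_1\mapsto L-t_1$,
\[
 c\,\rho(t_1)\le\rho_0(t_1)+\rho_0(t_1-L)\le C\rho(t_1)\qquad(t_1\in\RR).
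\]
The Fourier transform of the Cauchy density gives the classical representation
\[
 1-e^{-|\xi|/L}=\int_\RR|1-\ee(\xi y)|^2\,\frac{L\,dy}{1+(2\pi Ly)^2}.
\]
By Tonelli's theorem, it is enough to prove \eqref{eq:goal} for the weights
\begin{equation}\label{eq:simple}
 \varrho(t_1)=|1-\ee((t_1-\zeta)y)|^2\sinc^2(t_1-\zeta),\qquad \zeta\in\{0,L\},\quad y\in\RR,
\end{equation}
with a constant independent of $y$.

Fix $\zeta$ and $y$. For $x\in\RR$, collect the centers in the slab of width one around $x$:
\[
 S_x(t'):=\sum_{z\in Z}\ \sum_{\substack{j\in\ZZ\\ |x-z_1-Tj|<1/2}}a_z\,\ee\big(\zeta z_1-(\theta_1-\zeta)Tj\big)\,\ee(\langle t',z'\rangle).
\]
The first coordinates of two points that occur in $S_x$ are less than $1$ apart modulo $T$. Since $Z$ is separated, the frequencies $z'$ of $S_x$ form a separated set in $\RR^{d-1}$. Hence Lemma~\ref{lem:two} applies to $H=S_x-S_{x-y}$ for every $x$.

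Let $t_1\in\Gamma_1$ and $\xi:=t_1-\zeta$. Then $\ee(\xi Tj)=\ee((\theta_1-\zeta)Tj)$ for all $j\in\ZZ$. So $S_x(t')\ee(\xi x)$ is $T$-periodic in $x$, and unfolding the sum over $j$ gives
\[
 \int_0^TS_x(t')\,\ee(\xi x)\,dx=\sum_za_z\,\ee\big(\zeta z_1+\langle t',z'\rangle\big)\int_{z_1-1/2}^{z_1+1/2}\ee(\xi x)\,dx=\sinc(\xi)\,G_1(t_1,t').
\]
Replacing $S_x$ by $S_{x-y}$ multiplies this integral by $\ee(\xi y)$. The functions $T^{-1/2}\ee(-\xi x)$, $t_1\in\Gamma_1$, form an orthonormal basis of $L^2(0,T)$. By Parseval's identity, with $\varrho$ as in \eqref{eq:simple},
\[
 \int_0^T|S_x(t')-S_{x-y}(t')|^2dx=T^{-1}\sum_{t_1\in\Gamma_1}\varrho(t_1)\,|G_1(t_1,t')|^2 .
\]
Integrating the inequality of Lemma~\ref{lem:two} over $0\le x\le T$ now gives \eqref{eq:goal}.
\end{proof}

\section{Conditioning of the confluent matrix}\label{sec:confluent}

We first prove a weighted inequality on the critical cube itself.

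\begin{proposition}\label{prop:critical}
For every sampling lattice and every $f$ as in \eqref{eq:f},
\[
 \sqrt Q\le\|f\|_*\le2\|f\|_{\Omega_0},\qquad\qquad \sum_{\nu=1}^d\|f_\nu\|_*\le Cd^2L\,\|f\|_* .
\]
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{eq:Q}. Let $\varepsilon=e^{-cL}$ be valid in both Lemma~\ref{lem:regular} and Proposition~\ref{prop:slice}, and put $\Sigma:=\sum_\nu\|f_\nu\|_*$.

The identity $\int_\Gamma W|f_\nu|^2=0$ implies $\|f_\nu\|_{\Omega_0}^2\le\|f_\nu\|_{\Omega_\nu}^2+\|f_\nu\|_{O_\nu}^2$. Thus $\|f_\nu\|_*^2\le2\|f_\nu\|_{\Omega_\nu}^2+2\varepsilon^2\|f_\nu\|_*^2$, and so $\|f_\nu\|_*\le2\|f_\nu\|_{\Omega_\nu}$. For $\nu'\ne\nu$ we have $\Omega_\nu\subset O_{\nu'}$. The triangle inequality on $\Omega_\nu$ therefore gives
\[
 \tfrac12\|f_\nu\|_*\le\|f\|_*+\|g\|_*+\varepsilon\Sigma\le CdL\|f\|_*+\varepsilon\Sigma .
\]
Summing over $\nu$ and using $d\varepsilon\le\frac14$, we obtain $\Sigma\le Cd^2L\|f\|_*$.

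Since $\Omega_\infty$ lies in every $O_\nu$, it follows that $\|f\|_{\Omega_\infty}\le\varepsilon(\sqrt Q+\Sigma)\le\frac12\|f\|_*$. Finally, \eqref{eq:Q} and the signs of $W$ give
\[
 0\le Q\le\|f\|_{\Omega_0}^2-\sum_{\nu=1}^d\|f\|_{\Omega_\nu}^2+\|f\|_{\Omega_\infty}^2
 =2\|f\|_{\Omega_0}^2+2\|f\|_{\Omega_\infty}^2-\|f\|_*^2\le2\|f\|_{\Omega_0}^2-\tfrac12\|f\|_*^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Ingham inequality with polynomial coefficients]\label{thm:confluent}
Let $k\ge0$ and $0<\delta\le1$, and assume \eqref{eq:sep}. There are $c,C>0$, depending only on $d$ and $k$, such that
\[
 c\sqrt\delta\,\|\bb\|\le\|J_k\bb\|\le C\|\bb\|\qquad\text{for all }\bb=(b_{i,\alpha}).
\]
\end{theorem}

\begin{proof}
In this proof the constants implied by $\lesssim$ and $\asymp$ depend on $d$ and $k$. Put $L:=\max\{k+1,L_d\}$. The columns of $J_k$ are among those of $J_{L-1}$, so we may assume $k=L-1$. After decreasing $\eta$, we may also assume $s=L+\delta$.

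Let $T:=2\pi/\eta=(2N+2)/s$. Then $T\ge1$ and $T\asymp N$, and the set $Z:=\{\bc_i/\eta\}$ is separated. The substitution $t=\omega/T+\frac L2\mathbf 1$ maps $\ZZ^d$ onto a sampling lattice $\Gamma$. It maps $\cG_N$ onto $\Gamma\cap\Lambda$, where $\Lambda:=(-\frac\delta2,L+\frac\delta2)^d$. Moreover $N^{d/2}(J_k\bb)(\omega)=f(t)$, where $f$ is as in \eqref{eq:f} with
\[
 P_z(t)=\ee\big(-\tfrac L2\langle\mathbf 1,z\rangle\big)\sum_{|\alpha|\le k}\frac{b_{i,\alpha}}{\alpha!}\Big(\frac{\imath T}{N}\Big)^{|\alpha|}\big(t-\tfrac L2\mathbf 1\big)^\alpha,\qquad z=\bc_i/\eta .
\]
All norms on the polynomials of degree at most $k$ are equivalent, so
\[
 \|\bb\|^2\asymp\sum_{z,\alpha}|a_{z,\alpha}|^2,\qquad \|J_k\bb\|^2\asymp E:=\int_\Gamma1_\Lambda|f|^2 .
\]

For the upper bound, apply Lemma~\ref{lem:decouple} to constant polynomials with the weight $\prod_\nu\varphi(t_\nu)$, where $\varphi$ is from Lemma~\ref{lem:approx}. This weight is positive, and it is $\gtrsim1$ on $\Lambda$. Hence $\|J_0\|\lesssim1$. Since $|(\omega/N)^\alpha|\le1$ on $\cG_N$, also $\|J_k\|\lesssim1$.

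For the lower bound, Proposition~\ref{prop:critical} gives $Q\lesssim E$. It remains to bound the coefficients $a_{z,k\be_\nu}$, and by symmetry we take $\nu=1$. For $\tau\in\{0,\delta/2\}$, consider $\tilde f(t):=f(t+\tau\be_1)$ on the lattice $\Gamma-\tau\be_1$. It is again of the form \eqref{eq:f}. Translation does not change the coefficient of $t_1^k$ in a polynomial of degree at most $k$, so $\tilde f_1(t)=p_k(t_1)G_1(t+\tau\be_1)$. Also $\Omega_0+\tau\be_1\subset\Lambda$. Proposition~\ref{prop:critical} for $\tilde f$ and \eqref{eq:rho} therefore give
\begin{equation}\label{eq:shift}
 \int_\Gamma\big(\rho(t_1)+\rho(t_1-\tfrac\delta2)\big)\,|W'(t')|\,|G_1|^2\lesssim E .
\end{equation}
If $|t_1|\ge\delta/4$, then $\rho(t_1)\ge\frac{|t_1|}{L+|t_1|}\sinc^2t_1\gtrsim\delta\sinc^2t_1$. If $|t_1|<\delta/4$, then $\delta/4<|t_1-\frac\delta2|<3/4$, and so $\rho(t_1-\frac\delta2)\gtrsim\delta\ge\delta\sinc^2t_1$. By Lemma~\ref{lem:decouple} and \eqref{eq:shift},
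\[
 \sum_z|a_{z,k\be_1}|^2=\int_\Gamma\sinc^2(t_1)\,W'(t')\,|G_1|^2\lesssim E/\delta .
\]
Thus $\|\bb\|^2\lesssim E/\delta$.
\end{proof}

\begin{remark}\label{rem:sqrt}
For small $k$, the usual radial form of Ingham's argument gives an explicit alternative to \eqref{eq:sep}. Let $L=k+1\ge1$ and $s=\sqrt d\,L+\delta$, and make the same substitution. The weight
\[
 \big(\tfrac14s^2-\|t-\tfrac L2\mathbf 1\|^2\big)\prod_\nu B(t_\nu)^2
\]
is bounded, and it is nonpositive when $\|t-\frac L2\mathbf 1\|_\infty\ge s/2$. It is at least $\delta/2$ on $\{0,\dots,L\}^d$ and vanishes on the rest of $\ZZ^d$. So Lemma~\ref{lem:decouple} gives the lower bound of Theorem~\ref{thm:confluent} directly, and the upper bound is proved as before. Consequently, in all our results \eqref{eq:sep} may be replaced by $s\ge\sqrt d\,(k+1)+\delta$.
\end{remark}

\subsection{Auxiliary lemmas}

Both lemmas are univariate. In them $L$ is large and the constants are absolute. The polynomial $S$ in the first proof, a Chebyshev polynomial times factors that vanish at the outermost integers, is a device from approximate inclusion--exclusion \cite{KLS}.

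\begin{lemma}\label{lem:poly}
There is a real polynomial $q$ of degree at most $L$ such that $q(t)\ge\max\{0,t(t-L)\}$ on $\RR$ and $q(j)\le e^{-cL}$ for $j=0,\dots,L$.
\end{lemma}

\begin{proof}
Fix $0<\lambda\le\frac1{10}$ so small that $\lambda\log(e/\lambda)<\frac14\log(1+2\sqrt\lambda)$. Put $a:=\lceil\lambda L\rceil$ and $b:=\lfloor L/4\rfloor$. With $\mathsf T_b$ the Chebyshev polynomial of degree $b$, let
\[
 S(t):=\frac{\mathsf T_b\big(\frac{L-2t}{L-2a}\big)}{\mathsf T_b\big(\frac{L}{L-2a}\big)}\ \prod_{j=1}^a\frac{(j-t)(L-j-t)}{j(L-j)} .
\]
Its degree is $2a+b\le L/2-2$, and $|S(L-t)|=|S(t)|$. For $t\le0$ every factor is at least $1$, so $|S|\ge1$ outside $I$. The polynomial vanishes at $1,\dots,a$ and at $L-a,\dots,L-1$.

For $a\le t\le L-a$, the product has modulus at most $L^a/a!\le(e/\lambda)^a$. The Chebyshev quotient has modulus at most $1/\mathsf T_b(1+2\lambda)\le2(1+2\sqrt\lambda)^{-b}$. By the choice of $\lambda$, we get $|S(j)|\le\varepsilon:=e^{-cL}$ for $j=1,\dots,L-1$. Take
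\[
 q(t):=\varepsilon+\frac{t^2(L-t)^2S(t)^2}{4\varepsilon}.
\]
Then $q\ge|t(L-t)S(t)|$ on $\RR$, and $q(j)\le(1+L^4)\varepsilon$ for $j=0,\dots,L$.
\end{proof}

\begin{lemma}\label{lem:approx}
There are $\varphi,w\in\cB_{1/2}$ and $0<\varepsilon\le e^{-cL}$ such that, on $\RR$,
\[
 1\le(1+|x|)^4\varphi(\tfrac L2+x)\le C,\qquad u_-\le\varepsilon\varphi,\qquad |u|\le w\le|u|+4\varepsilon\varphi .
\]
Moreover $w(\frac L2+x)\ge cL^{-1/2}$ for $|x|\le1$.
\end{lemma}

\begin{proof}
Let $\varphi(\frac L2+x)$ be a suitable absolute multiple of the convolution of $(1+|x|)^{-4}$ with $\sinc^4(x/4)$. This gives the first property. Stirling's formula shows that $\beta$ is comparable to $L^{-3/2}4^{-L}$, and that $u(\frac L2+x)\ge cL^{-1/2}$ for $|x|\le1$. So the last assertion will follow from $w\ge|u|$.

For $t\le0$, \eqref{eq:B} gives $|B(t)|\le\prod_{j=1}^L\frac{j}{j+|t|}\le(1+|t|/L)^{-3}$. Hence
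\[
 u_-(t)\le\beta L^6(L+|t|)^{-4}\le\beta L^6\varphi(t).
\]
By symmetry, $u_-\le\beta L^6\varphi$ on $\RR$.

Let $D(y):=\cos^L(\pi y)$ for $|y|\le\frac12$ and $D(y):=0$ otherwise. By \eqref{eq:B},
\[
 u(\tfrac L2+x)=\int_{-1}^1\Psi(y)\,\ee(-xy)\,dy,\qquad \Psi:=\beta\,4^L\Big(\frac{L^2}4+\frac1{4\pi^2}\frac{d^2}{dy^2}\Big)(D*D).
\]
The function $D$ is of class $C^6$, and $|D^{(r)}(y)|\le(\pi L)^6\cos^{L-6}(\pi y)$ for $r\le6$ and $|y|\le\frac12$. If $|y|\ge\frac14$, then in the integral defining $(D^{(r)}*D)(y)$ at least one of the two arguments has modulus at least $\frac18$. So $\Psi$ and its first four derivatives are bounded by $CL^8\cos^L(\pi/8)$ on $|y|\ge\frac14$.

Fix a smooth, real, even function $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. Define $u_1(\frac L2+x):=\int\chi(y)\Psi(y)\ee(-xy)\,dy$. Then $u_1$ is real and belongs to $\cB_{1/2}$. Four integrations by parts give $|u-u_1|\le CL^8\cos^L(\pi/8)\,\varphi$.

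We can therefore choose $\varepsilon\le e^{-cL}$ with $u_-\le\varepsilon\varphi$ and $|u-u_1|\le\varepsilon\varphi$. Since $|u|=u+2u_-$, the function $w:=u_1+3\varepsilon\varphi$ has the required properties.
\end{proof}

\section{Full spectral description}\label{sec:spec}

Two lemmas remain for the proof of Theorem~\ref{thm:main}. Neither needs separation. They are quantitative forms of the expansion by degrees used for a single cluster in \cite{BU,DB24}.

\begin{lemma}\label{lem:taylor}
Let $Nh\le1$, $j\ge0$ and $R_j:=N^{-d/2}U_N-J_jA_j$. Then $\|R_j\|\le e^d\sqrt\ell\,\|J_0\|(Nh)^{j+1}$. If $\ell\le j+1$, then also
\[
 \|R_j\ba\|\le\exp(2^{j+1}d)\,\|J_0\|\,Nh\,\|A_j\ba\|\qquad(\ba\in\CC^n).
\]
\end{lemma}

\begin{proof}
Put $\mathsf m_\alpha:=(\mathsf m_{i,\alpha})_{i\le M}$. Expanding $e^{\imath h\langle\omega,y\rangle}$ gives
\[
 (R_j\ba)(\omega)=\sum_{|\alpha|>j}\frac{(\imath\omega/N)^\alpha}{\alpha!}(Nh)^{|\alpha|}(J_0\mathsf m_\alpha)(\omega),
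 \qquad
 \|R_j\ba\|\le\|J_0\|(Nh)^{j+1}\sum_{|\alpha|>j}\frac{\|\mathsf m_\alpha\|}{\alpha!}.
\]
The first claim follows from $\|\mathsf m_\alpha\|\le\sqrt\ell\,\|\ba\|$.

Now let $|\alpha|>j\ge\ell-1$ and $\cY_i=\{y_1,\dots,y_p\}$. Since $p\le|\alpha|$, we can write $x^\alpha=x^{\alpha'}x_{\nu_1}\cdots x_{\nu_p}$. The polynomial $x^{\alpha'}\prod_{r=1}^p(x_{\nu_r}-y_{r,\nu_r})$ vanishes on $\cY_i$. Expanding it shows that $|\mathsf m_{i,\alpha}|$ is at most $2^{j+1}$ times the largest modulus of a moment of cluster $i$ of lower degree. By induction,
\[
 \|\mathsf m_\alpha\|\le2^{(j+1)|\alpha|}\|\bV_{\le j}\ba\|\le2^{(j+1)|\alpha|}(Nh)^{-j}\|A_j\ba\| ,
\]
and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:graded}
If $Nh\le1$ and $2Nh\|\bV_j\|\le\gamma_j$, then for $1\le q\le\ell_j$,
\[
 \tfrac12(Nh)^j\kappa_{j,q}\le\sigma_{r_{j-1}+q}(A_j)\le(Nh)^j\kappa_{j,q}.
\]
\end{lemma}

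\begin{proof}
The case $j=0$ is immediate, so let $j\ge1$. We use the Courant--Fischer principle. Let $X_q\subset K_{j-1}$ be spanned by the first $q$ right singular vectors of the restriction of $\bV_j$ to $K_{j-1}$. The space $K_{j-1}\cap X_{q-1}^\perp$ has codimension $r_{j-1}+q-1$, and on it $\|A_j\ba\|\le(Nh)^j\kappa_{j,q}\|\ba\|$. This is the upper bound.

The space $K_{j-1}^\perp\oplus X_q$ has dimension $r_{j-1}+q$. For $\ba=\ba'+\ba''$ in it, with $\ba'\in K_{j-1}^\perp$ and $\ba''\in X_q$,
\[
 \frac{\|A_j\ba\|^2}{(Nh)^{2j}}\ge\frac{\gamma_j^2}{(Nh)^2}\|\ba'\|^2+\tfrac12\kappa_{j,q}^2\|\ba''\|^2-\|\bV_j\|^2\|\ba'\|^2\ge\tfrac12\kappa_{j,q}^2\|\ba\|^2 .\qedhere
\]
\end{proof}

When the separation also exceeds the cluster size, the admissible range of $Nh$ does not depend on the shapes.

\begin{proposition}\label{prop:uniform}
Assume \eqref{eq:sep} and $\ell\le k+1$. There are $c,C>0$, depending only on $d$ and $k$, such that for $Nh\le c\sqrt\delta$,
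\[
 c\sqrt\delta\,\|A_k\ba\|\le N^{-d/2}\|U_N\ba\|\le C\|A_k\ba\|\qquad(\ba\in\CC^n),
\]
and $c\sqrt\delta\,\gamma_k(Nh)^j\le N^{-d/2}\sigma_r(U_N)\le C(Nh)^j$ whenever $r_{j-1}<r\le r_j$.
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:confluent} and the second bound of Lemma~\ref{lem:taylor}. For the second, note that $j\le k$, because $m\le\ell-1$. We have $\|A_k\ba\|\ge\gamma_k(Nh)^j\|\ba\|$ on $K_j^\perp$ and $\|A_k\ba\|\le\|\bV_{\le k}\|(Nh)^j\|\ba\|$ on $K_{j-1}$. Now apply the Courant--Fischer principle.
\end{proof}

\subsection{Sharpness of the separation}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $X$ be the space of vectors $(b_{i,\alpha})$ supported on $\alpha\in\{0,\be_1,\dots,k\be_1\}$. It lies in the range of $A_k$. Indeed, for a shape of the first kind the corresponding block of $A_k$ is onto. For a shape of the second kind, use the invertible univariate Vandermonde matrix of the $k+1$ points on the axis. In particular, the range of $A_k$ contains a nonzero vector supported in degree $k$, so $\ell_k\ge1$.

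For $\bb\in X$, the entry $(J_k\bb)(\omega)$ depends only on $\omega_1$. Since $\dim X=M(k+1)>2N+1$, the matrix $J_k$ annihilates a nonzero vector of $X$. Hence $\rank(J_kA_k)<r_k$, and Lemma~\ref{lem:taylor} gives $\sigma_{r_k}(U_N)=O(h^{k+1})$.
\end{proof}

\section{On-grid min-max error bounds}\label{sec:minmax}

Diab and Batenkov \cite[Theorem~7]{DB26} obtained the min-max rate $\srf^{2\ell-1}$ for clusters at a distance bounded below by a constant. We find the separation at which this rate sets in.

\subsection{Preliminaries}

Fix centers as in Definition~\ref{def:config}, integers $R\ge\ell\ge1$, and a grid step $\Delta>0$ with $2R\Delta<\eta$. Put $\srf:=1/(N\Delta)$. Let $\mathcal R$ be the class of complex measures supported on the sites $\bc_i+\Delta y$, $y\in\{-R,\dots,R\}^d$, with at most $\ell$ atoms for each $i$. For a measure $f$ on these sites, let $\|f\|_2$ be the Euclidean norm of its amplitudes, and let $\hat f:=\big(\int e^{\imath\langle\omega,x\rangle}df(x)\big)_{\omega\in\cG_N}$.

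\begin{definition}
The min-max error at noise level $\epsilon>0$ is
\[
 \mathcal E:=\inf_{\Phi}\ \sup_{f\in\mathcal R}\ \sup_{\|\mathbf y-\hat f\|\le(2N+1)^{d/2}\epsilon}\|\Phi(\mathbf y)-f\|_2,
\]
where $\Phi$ ranges over all maps from data vectors to $\mathcal R$.
\end{definition}

\subsection{Min-max theorem and proof}

\begin{theorem}\label{thm:minmax}
There are $c,C>0$, depending only on $d$ and $\ell$, with the following properties.
\begin{enumerate}
\item If $s\ge\max\{2\ell,L_d\}+\delta$ with $0<\delta\le1$, and $NR\Delta\le c\sqrt\delta$, then
\[
 \tfrac12\,\srf^{2\ell-1}\epsilon\le\mathcal E\le C\delta^{-1/2}\,\srf^{2\ell-1}\epsilon .
\]
\item If $M\ge2$, $M\ell=N+1$ and $\bc_i=(2\pi i/M)\be_1$, so that $s=2\ell$, then $\mathcal E=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard reduction to differences of two signals, as in \cite{LL,DB26}. Put $k:=2\ell-1$ and $h:=R\Delta$.

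For the upper bound, let $\Phi(\mathbf y)$ be any member of $\mathcal R$ consistent with the data. The difference $\Phi(\mathbf y)-f$ is supported on an $(h,2\ell,\eta)$-configuration, and its amplitudes $\ba$ satisfy $\|U_N\ba\|\le2(2N+1)^{d/2}\epsilon$. Proposition~\ref{prop:uniform} gives $\|A_k\ba\|\le C\delta^{-1/2}\epsilon$.

The entries of $A_k\ba$ are the moments of $\ba$ at the points $\xi=N\Delta y\in[-1,1]^d$. Any two such points $\xi,\xi'$ of one cluster differ by at least $N\Delta$ in some coordinate $\nu$. The product of the factors $(x_\nu-\xi'_\nu)/(\xi_\nu-\xi'_\nu)$ over $\xi'\ne\xi$ is a Lagrange polynomial for $\xi$. It has degree at most $k$, and the moduli of its coefficients sum to at most $(2\,\srf)^k$. Hence $\|\ba\|\le\sqrt{2\ell}\,(2\,\srf)^k\|A_k\ba\|$, which proves the upper bound.

For the lower bound, place the amplitudes $(-1)^j\binom kj\srf^k\epsilon$ at the sites $\bc_1+(j-\ell)\Delta\be_1$, $j=0,\dots,k$. The Fourier coefficients of this measure have modulus $\srf^k\epsilon\,|1-e^{\imath\omega_1\Delta}|^k\le\epsilon$. Write the measure as $f'-f''$ with $f',f''\in\mathcal R$. The data $\widehat{f'}$ are consistent with both, so $\mathcal E\ge\frac12\|f'-f''\|_2\ge\frac12\srf^k\epsilon$.

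For part 2, take the same $2\ell$ sites around every center. These $2N+2$ nodes lie on the first axis, so their columns depend only on $\omega_1$ and are linearly dependent. Every multiple of a null vector is a difference of two members of $\mathcal R$ with identical data.
\end{proof}

\subsection{Towards the threshold for small orders}\label{sec:open}

We have not computed $C_0$, nor the dependence of $C_1,C_2,C_3$ on $d$ and $k$. When $k+1<L_d$, our results only place the threshold for $s$ between $k+1$ and $\min\{L_d,\sqrt d\,(k+1)\}$.

Some restriction on $k$ is necessary for the value $k+1$ to be correct. The ten nodes $\frac{2\pi j}{10}(1,3,0,\dots,0)$, $j=0,\dots,9$, are $3\pi/5$ apart, so $s=6/5$ for $N=1$. Their columns depend only on $(\omega_1,\omega_2)$, and so $\rank U_1\le9$. Thus for $k=0$ and every $d\ge2$ the threshold is at least $6/5$. We do not know the least $k$ from which it equals $k+1$, or whether this $k$ must grow with $d$.

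\end{document}
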